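# A DIRECT CONVERGENCE PROOF FOR THE PROXIMAL MULTIPLIER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar's proximal multiplier method applies to differentiable convex programs, and to continuous monotone variational inequalities with differentiable convex constraints, in Hilbert space. Suppose that a Kuhn–Tucker pair exists, that the penalty parameters have a positive (possibly infinite) limit, and that the subproblems are solved with summable relative errors. His theorem gives weak convergence to a Kuhn–Tucker pair and an explicit bound on the asymptotic rate. We obtain both conclusions from one inequality among the sides of a triangle. The proof uses no maximal monotonicity, no resolvent and no earlier convergence theorem.

## 1. INTRODUCTION

Consider the convex program

$$\text{minimize } f_0(x)\ \text{ over all } x\in X \text{ with } f_i(x)\le 0,\quad i=1,\dots,m. \tag{P}$$

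Here $X\ne\emptyset$ is a closed convex set in a real Hilbert space $H$, and $f_0,\dots,f_m$ are differentiable convex functions on $H$. With $f=(f_1,\dots,f_m)$, the dual problem is

$$\text{maximize } g(y)=\inf_{x\in X}\{f_0(x)+y\cdot f(x)\}\ \text{ over } y\in\mathbb R^m_+, \tag{D}$$

and the augmented Lagrangian is

$$L(x,y,c)=f_0(x)+\frac1{2c}\sum_{i=1}^m\Big(\max\{0,\,y_i+cf_i(x)\}^2-y_i^2\Big).$$

The *proximal multiplier method* of Rockafellar [1, 2] has parameters

$$\mu>0,\qquad 0<c_k\to c_\infty\in(0,\infty],\qquad \varepsilon_k\ge0,\quad \sum_k\varepsilon_k<\infty. \tag{1}$$

From any starting pair it generates pairs $z^k=(x^k,y^k)$ by

$$\begin{aligned}
F_k(x)&=L(x,y^k,c_k)+\frac{\mu^2}{2c_k}|x-x^k|^2,\\
x^{k+1}&\approx\arg\min_{x\in X}F_k(x),\\
y_i^{k+1}&=\max\{0,\,y_i^k+c_kf_i(x^{k+1})\}.
\end{aligned}\tag{2}$$

Throughout, $H\times\mathbb R^m$ carries the inner product

$$\langle(x,y),(x',y')\rangle=\mu^2\,x\cdot x'+y\cdot y' \tag{3}$$

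and the corresponding norm $\|\cdot\|$. A point $x^{k+1}\in X$ is accepted when

$$\operatorname{dist}\big(0,\ \nabla F_k(x^{k+1})+N_X(x^{k+1})\big)\le\frac{\varepsilon_k}{c_k}\,\|z^{k+1}-z^k\|. \tag{4}$$

Here $N_X$ is the normal cone, and the left side is the length of the projected gradient. Rule (4) is implied by the rule whose last factor is $\min\{1,\|z^{k+1}-z^k\|\}$, which is how we read the criterion of [1]. If min is replaced by max, convergence still holds but the rate bound can fail. Both facts are proved at the end of §5.

The main theorem of [1] asserts that, if a Kuhn–Tucker pair exists, $z^k$ converges weakly to one, with an explicit bound on the ratio of successive errors. It is stated there first for (P) and then for variational inequalities. We prove both forms, as Theorems 1 and 2.

The original proof goes through an exact proximal step, which the method never computes. The Kuhn–Tucker operator is shown to be maximal monotone, using the maximality theorems for saddle functions, for continuous mappings and for sums. Minty's surjectivity theorem [4] then supplies a resolvent, and the stopping rule is converted into a bound on the distance from $z^{k+1}$ to the value of that resolvent. Finally, the convergence theorem and the rate theorem of [3] are invoked. Recent extensions [5, 6] also rest on the proximal point theory of maximal monotone operators. For related inexact methods see [7, 8].

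None of those results is needed here. Take the triangle whose vertices are $z^k$, $z^{k+1}$ and a solution $p$. Monotonicity and (4) say that the cosine of its angle at $z^{k+1}$ is at most $\varepsilon_k/\mu$. Therefore

$$(1-\varepsilon_k/\mu)\big(\|z^{k+1}-p\|^2+\|z^{k+1}-z^k\|^2\big)\le\|z^k-p\|^2 .$$

The factors $1-\varepsilon_k/\mu$ have a convergent product, and this leads to convergence. Both squares have a coefficient tending to 1, and this gives Rockafellar's rate with no loss in the constant.

The individual devices have precedents. Eckstein [9] analyzes proximal iterations with the error placed inside the inclusion. The closest work is that of Han and He [10], who obtain convergence for maximal monotone operators from a relative error test alone, by an estimate of the same type as ours. Brito, Lara and Yuan [11] also compare each step only with a solution, and they dispense with maximality. Their linear rates are R-linear and assume strong star monotonicity, which the Kuhn–Tucker operator lacks because the ordinary Lagrangian is affine in $y$. To identify the limit we use Minty's line segment argument [4] and Opial's argument with two cluster points [12], both written out below. The contribution of this note is to reduce the whole theorem, from the constraint functions to the constant in the rate, to the one inequality above.

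We take for granted only the following facts. Bounded sequences in a Hilbert space have weakly convergent subsequences. A nonempty closed convex set is weakly closed and has an element of least norm. A differentiable convex function lies above its tangents and, in one variable, has a continuous derivative.

## 2. VARIATIONAL INEQUALITIES AND THE KUHN–TUCKER OPERATOR

For a closed convex set $K$ in a Hilbert space, put

$$N_K(z)=\{n:\ \langle n,z'-z\rangle\le0\ \text{ for all } z'\in K\}$$

if $z\in K$, and $N_K(z)=\emptyset$ otherwise. A set-valued mapping $T$ is *monotone* if $\langle v-v',z-z'\rangle\ge0$ whenever $v\in T(z)$ and $v'\in T(z')$. Directly from the definitions, $N_K$ is monotone, and so is a sum of monotone mappings. A single-valued mapping $G$ on $K$ is *radially continuous* if

$$t\mapsto\langle G(z+t(z'-z)),\,z'-z\rangle$$

is continuous on $[0,1]$ for all $z,z'\in K$.

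Let $A:H\to H$ be monotone and radially continuous. This includes every monotone mapping that is continuous from the norm topology to the weak topology, as assumed in [1]. It also includes $A=\nabla f_0$. A *Kuhn–Tucker pair* for $A$ is a pair $(x,y)$ with

$$\begin{gathered}
x\in X,\qquad y\ge0,\qquad f(x)\le0,\qquad y\cdot f(x)=0,\\
-\Big[A(x)+\sum_iy_i\nabla f_i(x)\Big]\in N_X(x).
\end{gathered}\tag{5}$$

In the space with inner product (3), define

$$K=X\times\mathbb R^m_+,\qquad G(x,y)=\Big(\mu^{-2}\Big[A(x)+\sum_iy_i\nabla f_i(x)\Big],\ -f(x)\Big),\qquad T=G+N_K. \tag{6}$$

For $(x,y)\in K$ we have

$$N_K(x,y)=N_X(x)\times\{u\in\mathbb R^m:\ u\le0,\ u\cdot y=0\}. \tag{7}$$

Hence (5) says exactly that $0\in T(x,y)$.

**Proposition 1.** *If $A$ is monotone and radially continuous, then the mapping $G$ in (6) is monotone and radially continuous on $K$.*

**Proof.** For $z=(x,y)$ and $z'=(x',y')$ in $K$,

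$$\begin{aligned}
\langle G(z)-G(z'),z-z'\rangle={}&(A(x)-A(x'))\cdot(x-x')\\
&+\sum_iy_i\,[f_i(x')-f_i(x)-\nabla f_i(x)\cdot(x'-x)]\\
&+\sum_iy_i'\,[f_i(x)-f_i(x')-\nabla f_i(x')\cdot(x-x')],
\end{aligned}$$

and every term is nonnegative. Next write $z'-z=(h,u)$ and $\varphi_i(t)=f_i(x+th)$. Then

$$\langle G(z+t(z'-z)),z'-z\rangle=A(x+th)\cdot h+\sum_i\big[(y_i+tu_i)\varphi_i'(t)-u_i\varphi_i(t)\big].$$

This is continuous in $t$, since each $\varphi_i$ is differentiable and convex. ∎

## 3. PROXIMAL ITERATIONS WITHOUT RESOLVENTS

For a set-valued mapping $T$ that has a zero, the *Lipschitz constant of $T^{-1}$ at $0$* is

$$a=\lim_{r\downarrow0}\ \sup\Big\{\frac{\|z-p\|}{\|v\|}:\ v\in T(z),\ \ 0\in T(p),\ \ \|v\|\le r\Big\}. \tag{8}$$

In ratios of norms, $0/0=0$ and $t/0=\infty$ for $t>0$. Put

$$\rho(a,c)=\frac{a/c}{\sqrt{1+(a/c)^2}},$$

with $\rho=1$ if $a=\infty$, and $\rho=0$ if $a<\infty$ and $c=\infty$. These conventions agree with [1].

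**Proposition 2.** *Let $G$ be monotone and radially continuous on a closed convex set $K$ in a Hilbert space, and suppose that $T=G+N_K$ has a zero. Let $0<c_k\to c_\infty\in(0,\infty]$, let $\delta_k\ge0$ be summable, and let*

$$v^k:=\frac{z^k-z^{k+1}+e^k}{c_k}\in T(z^{k+1}),\qquad\|e^k\|\le\delta_k\|z^{k+1}-z^k\|. \tag{9}$$

*Then $z^k$ converges weakly to a zero $z^\infty$ of $T$, and*

$$\limsup_{k\to\infty}\frac{\|z^{k+1}-z^\infty\|}{\|z^k-z^\infty\|}\le\rho(a,c_\infty).$$

**Proof.** After discarding finitely many terms, we may assume that all $\delta_k<1$. Let $p$ be any zero of $T$, and put $d_k=\|z^k-p\|$ and $s_k=\|z^{k+1}-z^k\|$. Monotonicity gives $\langle v^k,z^{k+1}-p\rangle\ge0$. So by (9),

$$2\langle z^k-z^{k+1},z^{k+1}-p\rangle\ge-2\|e^k\|\,d_{k+1}\ge-\delta_k(d_{k+1}^2+s_k^2).$$

The left side equals $d_k^2-d_{k+1}^2-s_k^2$. Therefore

$$(1-\delta_k)(d_{k+1}^2+s_k^2)\le d_k^2. \tag{10}$$

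*Convergence.* The products $\pi_k=\prod_{j<k}(1-\delta_j)$ have a positive limit, and (10) reads

$$\pi_{k+1}d_{k+1}^2+\pi_{k+1}s_k^2\le\pi_kd_k^2 .$$

Thus $\pi_kd_k^2$ decreases to a limit. It follows that $d_k$ converges and $s_k\to0$. In particular $z^k$ is bounded, and

$$\|v^k\|\le(1+\delta_k)s_k/c_k\to0. \tag{11}$$

Let $q$ be the weak limit of a subsequence of $z^{k+1}$. Then $q\in K$. For each $z\in K$ we have $G(z)\in T(z)$, so $\langle G(z)-v^k,z-z^{k+1}\rangle\ge0$. In the limit, $\langle G(z),z-q\rangle\ge0$. Replace $z$ by $q+t(z-q)$, divide by $t$, and let $t\downarrow0$. This gives $\langle G(q),z-q\rangle\ge0$ for all $z\in K$, that is, $0\in T(q)$.

If $q'$ is another such limit, it too is a zero. Hence

$$2\langle z^k,q-q'\rangle=\|z^k-q'\|^2-\|z^k-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Evaluating the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, so $q=q'$. The bounded sequence $z^k$ therefore converges weakly to a zero $z^\infty$.

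*Rate.* Take $p=z^\infty$. By (10), $d_k=0$ forces $d_{k+1}=0$, and always $d_{k+1}/d_k\le(1-\delta_k)^{-1/2}$. This settles the case $a=\infty$. Otherwise let $a<b<\infty$. By (8) and (11), for large $k$,

$$d_{k+1}\le b\|v^k\|\le b(1+\delta_k)s_k/c_k .$$

Inserting this lower bound for $s_k$ in (10), we get

$$(1-\delta_k)\Big(1+\frac{c_k^2}{b^2(1+\delta_k)^2}\Big)d_{k+1}^2\le d_k^2 .$$

Hence $\limsup d_{k+1}/d_k\le\rho(b,c_\infty)$. Now let $b\downarrow a$. ∎

## 4. THE METHOD FOR CONVEX PROGRAMS

Let $a_\mu$ be the constant (8) for the operator $T$ of (6), in the norm given by (3). This is the constant $a_\mu$ of [1], because the isometry $(x,y)\mapsto(\mu x,y)$ onto the unweighted product space carries the graph of $T$ onto that of the operator called $T_\mu$ there.

The gradient of $F_k$ is the case $A=\nabla f_0$ of

$$A_k(x)=A(x)+\sum_i\max\{0,\,y_i^k+c_kf_i(x)\}\nabla f_i(x)+\frac{\mu^2}{c_k}(x-x^k). \tag{12}$$

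In this notation, a step of the method consists of a point $x^{k+1}\in X$ and a vector $y^{k+1}$ with

$$\begin{gathered}
y_i^{k+1}=\max\{0,\,y_i^k+c_kf_i(x^{k+1})\},\\
\operatorname{dist}\big(0,\ A_k(x^{k+1})+N_X(x^{k+1})\big)\le\frac{\varepsilon_k}{c_k}\|z^{k+1}-z^k\|.
\end{gathered}\tag{13}$$

**Proposition 3.** *For any mapping $A:H\to H$, a step satisfying (13) satisfies (9), with $T$ as in (6) and $\delta_k=\varepsilon_k/\mu$.*

**Proof.** Let $w$ be the element of least norm in $A_k(x^{k+1})+N_X(x^{k+1})$, and put $e^k=(c_k\mu^{-2}w,\,0)$. Then

$$\|e^k\|=c_k|w|/\mu\le\delta_k\|z^{k+1}-z^k\|.$$

Define $v^k$ as in (9). By (6) and (12),

$$v^k-G(z^{k+1})=\Big(\frac{w-A_k(x^{k+1})}{\mu^2},\ \ \frac{y^k+c_kf(x^{k+1})-y^{k+1}}{c_k}\Big).$$

The first component lies in $N_X(x^{k+1})$. The second is nonpositive and orthogonal to $y^{k+1}$, because $y^{k+1}$ is the positive part of $y^k+c_kf(x^{k+1})$. By (7), $v^k\in T(z^{k+1})$. ∎

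**Theorem 1** (Rockafellar). *Assume that (P) has a Kuhn–Tucker pair. Let $z^k=(x^k,y^k)$ be generated by (2), with parameters (1) and stopping rule (4). Then $x^k$ converges weakly to a solution $x^\infty$ of (P), and $y^k$ converges to a solution $y^\infty$ of (D). With $z^\infty=(x^\infty,y^\infty)$ and the conventions of §3,*

$$\limsup_{k\to\infty}\frac{\|z^{k+1}-z^\infty\|}{\|z^k-z^\infty\|}\le\frac{a_\mu/c_\infty}{\sqrt{1+(a_\mu/c_\infty)^2}}. \tag{14}$$

**Proof.** Take $A=\nabla f_0$. Propositions 1 and 3 verify the hypotheses of Proposition 2. So $z^k$ converges weakly to a pair satisfying (5), and (14) holds. In $\mathbb R^m$, weak convergence is ordinary convergence.

By (5), $x^\infty$ is feasible, it minimizes the convex function $f_0+y^\infty\cdot f$ over $X$, and $y^\infty\cdot f(x^\infty)=0$. Thus $g(y^\infty)=f_0(x^\infty)$. Since $g(y)\le f_0(x)$ for all $y\ge0$ and all feasible $x$, both points are optimal. ∎

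## 5. THE METHOD FOR VARIATIONAL INEQUALITIES

For a general monotone mapping $A$, the proximal multiplier method is defined by (12) and (13).

**Theorem 2** (Rockafellar). *Let $X$ and $f_1,\dots,f_m$ be as in §1. Let $A:H\to H$ be monotone and radially continuous (for instance, monotone and norm-to-weak continuous), and assume that (5) has a solution. Let $z^k=(x^k,y^k)$ satisfy (13) with parameters (1). Then $x^k\to x^\infty$ weakly and $y^k\to y^\infty$, where $z^\infty=(x^\infty,y^\infty)$ solves (5), and (14) holds.*

**Proof.** The solutions of (5) are the zeros of the operator $T$ in (6). By Propositions 1 and 3, Proposition 2 applies and gives all the assertions. ∎

In particular, if $a_\mu<\infty$, the convergence is strong and Q-linear. If moreover $c_\infty=\infty$, it is superlinear.

**Remark.** Suppose that the factor $s_k=\|z^{k+1}-z^k\|$ in (4) or (13) is enlarged to $\max\{1,s_k\}$. The convergence assertions of both theorems remain true. Indeed, the proof of Proposition 3 now gives $\|e^k\|\le\delta_k\max\{1,s_k\}$. Hence $2\|e^k\|d_{k+1}\le\delta_k(1+d_{k+1}^2+s_k^2)$, and (10) becomes

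$$(1-\delta_k)(1+d_{k+1}^2+s_k^2)\le1+d_k^2 .$$

Arguing with $1+d_k^2$ in place of $d_k^2$, we again find that $d_k$ converges and $s_k\to0$. Then $e^k\to0$ and $v^k\to0$, and the rest of the convergence proof is unchanged.

The bound (14), however, can fail under this looser rule. Take

$$H=X=\mathbb R,\qquad f_0(x)=x^2/2,\qquad m=1,\qquad f_1\equiv-1,\qquad\mu=c_k=1.$$

For $\|v\|<1$ we have $T^{-1}(v)=\{(v_1,0)\}$. So $a_\mu=1$, and the right side of (14) is $1/\sqrt2$. The sequence $z^k=(0.9^k,0)$ has residuals $|2x^{k+1}-x^k|=0.8\cdot0.9^k$, so it satisfies the looser rule with $\varepsilon_k=0.9^k$. Its error ratio is $0.9>1/\sqrt2$.

## REFERENCES

[1] R. T. Rockafellar, Monotone operators and augmented Lagrangian methods in nonlinear programming, in *Nonlinear Programming 3*, Academic Press, 1978, 1–25.

[2] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1 (1976), 97–116.

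[3] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877–898.

[4] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.

[5] R. T. Rockafellar, Generalizations of the proximal method of multipliers in convex optimization, *Comput. Optim. Appl.* 87 (2024), 219–247.

[6] X. Li, R. T. Rockafellar and D. Sun, Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization, arXiv:2609.23519 (2026).

[7] C. Humes Jr., P. J. S. Silva and B. F. Svaiter, Some inexact hybrid proximal augmented Lagrangian algorithms, *Numer. Algorithms* 35 (2004), 175–184.

[8] A. N. Iusem and M. Nasri, Augmented Lagrangian methods for variational inequality problems, *RAIRO Oper. Res.* 44 (2010), 5–25.

[9] J. Eckstein, Approximate iterations in Bregman-function-based proximal algorithms, *Math. Program.* 83 (1998), 113–123.

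[10] D. Han and B. He, A new accuracy criterion for approximate proximal point algorithms, *J. Math. Anal. Appl.* 263 (2001), 343–354.

[11] J. M. M. Brito, F. Lara and J. Yuan, Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm, arXiv:2611.23997 (2026).

[12] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967), 591–597.
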